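\documentclass[letterpaper,journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumitem,cite}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\bfa}{\mathbf{a}}
\newcommand{\bfe}{\mathbf{e}}
\newcommand{\bfu}{\mathbf{u}}
\newcommand{\bfw}{\mathbf{w}}
\newcommand{\bfx}{\mathbf{x}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Corr}{Corr}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{A Covariance Proof of Deflection Optimality for Diagonal Screening in Sparse Phase Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Initializers for sparse phase retrieval commonly locate the support by ranking the diagonal entries of a weighted covariance matrix. Xu and Eldar recently found the weights that maximize the deflection of these entries, both for Gaussian sensing vectors and for their spherical normalization. Their proofs use Laguerre and Jacobi coordinates and, in the spherical model, an operator inversion after a change of variables. This paper proves the same optimality and uniqueness statements without those tools. The signal gain of a preprocessor is written as a covariance, after which each statement is one application of the Cauchy--Schwarz inequality. The Gaussian case takes one line, and the spherical case needs one elementary integral. We also shorten the finite-sample analysis. By comparing a support score directly with a non-support score, we obtain the general screening bound and its localized version from a single one-sided estimate, with no case distinction and no truncation bias to correct. All proofs are self-contained.
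\end{abstract}

\section{Introduction}\label{sec:intro}
In many imaging systems a detector records intensities, and the lost phase has to be restored by computation~\cite{Shechtman}. A standard model of the sparse version of this problem is
\begin{equation}\label{eq:model}
y_i=|\bfa_i^*\bfx|^2,\qquad i=1,\dots,m,
\end{equation}
with a $k$-sparse signal $\bfx\in\CC^n$ and independent vectors $\bfa_i\sim\mathcal{CN}(0,\mathbf I_n)$. Nonconvex solvers are often started in two stages. The large diagonal entries of $m^{-1}\sum_i f(y_i)\bfa_i\bfa_i^*$ select a support, and a leading eigenvector is then computed on that support~\cite{CaiLiMa,Wang}. Each stage calls for a choice of preprocessor $f$.

For eigenvector estimation, this choice was settled in~\cite{Mondelli,Luo}. For support selection, Xu and Eldar~\cite{XE} proposed to maximize the deflection~\cite{Picinbono} of the diagonal scores. Their main result identifies the maximizers: $y-1$ in the Gaussian model, and an explicit rational function when the sensing vectors are normalized~\cite[Theorems~1 and~2]{XE}. They also bound the signal energy that screening misses with finitely many samples. We know of no other proofs of these results.

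The design proofs in~\cite{XE} treat the null variance as a quadratic form on a weighted function space. In the spherical model, this form must be transformed, represented by an operator, and inverted. We work with the random variable whose variance it is. Its covariance with one fixed random variable equals the signal gain, and this identity settles the problem. The contributions are as follows.
\begin{enumerate}[label=(\roman*),itemsep=0.2em,topsep=0.2em]
\item \textbf{Design Optimality from a Covariance:} We prove the Gaussian and spherical design theorems (Theorems~\ref{thm:gauss} and~\ref{thm:sphere}) and the surrogate optimum (Proposition~\ref{prop:surrogate}). The function classes, the dimensions, and the uniqueness assertions are those of~\cite{XE}.
\item \textbf{Screening Bounds from a Pairwise Comparison:} We derive both screening guarantees of~\cite{XE}, with explicit constants, from one short lemma (Theorem~\ref{thm:finite} and Corollary~\ref{cor:local}).
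\end{enumerate}

The results and the optimal profiles belong to Xu and Eldar, and the principles that we apply to them are classical. Certifying optimality by a covariance identity is the Cram\'er--Rao argument. It is standard for estimating functions~\cite{GodambeHeyde} and has counterparts in deflection theory~\cite{Gardner,Picinbono}. The equality case of Cauchy--Schwarz has also been used to find preprocessors for eigenvector estimation~\cite{Zhang}. Our treatment of large summands is the truncation device of Fuk and Nagaev~\cite{FukNagaev}.

Section~\ref{sec:prelim} defines the scores and the design criterion. Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves those on design. Section~\ref{sec:discussion} compares the arguments with the original ones, and Section~\ref{sec:conclusion} concludes. The appendices contain the moment calculations and the finite-sample proofs.

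\section{Preliminaries and Design Setup}\label{sec:prelim}
We use the setting of~\cite{XE}. The signal satisfies $\|\bfx\|_2=1$, and its support $S$ has at most $k<n$ elements. Let $\bfa$ be a generic sensing vector and $\bfu:=\bfa/\|\bfa\|_2$. Preprocessors are real-valued, and two of them are identified when they agree almost everywhere.

\subsection{Gaussian Diagonal Scores}
The variable $Y:=|\bfa^*\bfx|^2$ is exponential with $\EE Y=\Var Y=1$. For $f\in L^2([0,\infty),e^{-y}\mathrm dy)$, set
\begin{equation}\label{eq:gauss-def}
\begin{gathered}
\alpha_f:=\EE f(Y),\qquad \beta_f:=\EE[(Y-1)f(Y)],\\
\nu_f:=2\EE[f(Y)^2]-\alpha_f^2 .
\end{gathered}
\end{equation}
The Gaussian scores are $s_j:=m^{-1}\sum_i f(y_i)|a_{ij}|^2-\alpha_f$.

\subsection{Spherical Diagonal Scores}
The variable $T:=|\bfu^*\bfx|^2$ has the $\mathrm{Beta}(1,n-1)$ density $p_n(t)=(n-1)(1-t)^{n-2}$ on $[0,1]$. Abbreviate
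\begin{equation}
\mu(t):=\frac{1-t}{n-1},\qquad \kappa:=\frac{2(n-1)}{n}.
\end{equation}
Inside an expectation, functions of $t$ are evaluated at $T$. For $\phi\in L^2([0,1],p_n(t)\mathrm dt)$, set
\begin{equation}\label{eq:sphere-def}
\begin{gathered}
\alpha_\phi:=\EE[\mu\phi],\qquad \beta_\phi:=\EE[(T-\mu)\phi],\\
\nu_\phi:=\kappa\,\EE[\mu^2\phi^2]-\alpha_\phi^2 .
\end{gathered}
\end{equation}
These are the coefficients used in~\cite{XE}, because
\begin{equation}\label{eq:dictionary}
t-\mu(t)=\frac{nt-1}{n-1},\qquad
\kappa\mu(t)^2=\frac{2(1-t)^2}{n(n-1)}.
\end{equation}
With $\bfu_i:=\bfa_i/\|\bfa_i\|_2$ and $t_i:=y_i/\|\bfa_i\|_2^2$, the spherical scores are $s_j:=m^{-1}\sum_i\phi(t_i)|u_{ij}|^2-\alpha_\phi$.

\subsection{Deflection Criterion}
The next proposition records the standard moments that give $\beta$ and $\nu$ their meaning; compare~\cite[Section~II]{XE}. It is proved in Appendix~\ref{app:A}.

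\begin{proposition}[Moments of the scores]\label{prop:moments}
Let $\ell\notin S$ and $W:=|u_\ell|^2$. Then
\begin{equation}\label{eq:W}
\EE[W\mid T]=\mu(T),\qquad \EE[W^2\mid T]=\kappa\mu(T)^2 .
\end{equation}
In both models, $\Var s_\ell=\nu/m$ and $\EE s_j=\beta|x_j|^2$ for all $j$.
\end{proposition}

The deflection $(\EE s_j-\EE s_\ell)^2/\Var s_\ell$ therefore equals $m|x_j|^4$ times the quotient
\begin{equation}
Q_f:=\beta_f^2/\nu_f\qquad\text{or}\qquad Q_\phi:=\beta_\phi^2/\nu_\phi .
\end{equation}
The surrogate quotient is $\widetilde Q_\phi:=\beta_\phi^2/\EE[\phi^2]$. None of these quotients detects the sign of the preprocessor. As in~\cite{XE}, the sign is fixed by requiring $\beta\ge0$.

\section{Main Results}\label{sec:results}
We state the design results first and the screening guarantees second.

\subsection{Gaussian Design}
\begin{theorem}[{Gaussian optimum \cite[Theorem~1]{XE}}]\label{thm:gauss}
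Over all $f\in L^2([0,\infty),e^{-y}\mathrm dy)$ with $\nu_f>0$, the maximizers of $Q_f$ are exactly the functions $c(y-1)$ with $c>0$.
\end{theorem}

\subsection{Spherical Design}
After normalization, a non-support coordinate is no longer independent of the measurement, and the optimum is no longer linear.

\begin{theorem}[{Spherical optimum \cite[Theorem~2]{XE}}]\label{thm:sphere}
Let $n\ge6$. Over all $\phi\in L^2([0,1],p_n(t)\mathrm dt)$ with $\nu_\phi>0$, the maximizers of $Q_\phi$ are exactly the positive multiples of
\begin{equation}\label{eq:phistar}
\phi^\star(t):=\frac{t-\frac1n}{(1-t)^2}+\frac{1}{(n-2)^2(1-t)} .
\end{equation}
\end{theorem}

The surrogate quotient has a bounded maximizer.

\begin{proposition}[{Surrogate optimum \cite[Proposition~3]{XE}}]\label{prop:surrogate}
Over all nonzero $\phi\in L^2([0,1],p_n(t)\mathrm dt)$, the maximizers of $\widetilde Q_\phi$ are exactly the positive multiples of $\phi^\dagger(t):=nt-1$.
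\end{proposition}

\subsection{Finite-Sample Screening}
Let $\widehat S_k$ index the $k$ largest spherical scores, with ties broken arbitrarily. The missed energy is
\begin{equation}
\mathcal E:=\sum_{j\in S\setminus\widehat S_k}|x_j|^2 .
\end{equation}

\begin{theorem}[Screening with a bounded preprocessor]\label{thm:finite}
Let $\phi$ be bounded with $\beta_\phi>0$, and let $\epsilon,\eta>0$. If
\begin{equation}\label{eq:m-general}
\frac{m}{(2+\eta)\log n}\ge
\max\left\{\frac{4k^2}{\epsilon^2\widetilde Q_\phi},\,
\frac{2k\|\phi\|_\infty}{\epsilon\beta_\phi}\right\},
\end{equation}
then $\mathcal E\le\epsilon$ with probability at least $1-n^{-\eta}$.
\end{theorem}

This contains~\cite[Theorem~3]{XE}, which gives probability $1-3n^{-\eta}$ under the condition
\begin{equation*}
m\ge C_\eta\frac{k^2\log n}{\epsilon^2}
\bigl(Q_\phi^{-1/2}+\widetilde Q_\phi^{-1/2}\bigr)^2
+C'_\eta\frac{k\|\phi\|_\infty\log n}{\epsilon\beta_\phi}
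\end{equation*}
with sufficiently large $C_\eta,C'_\eta$. That condition implies~\eqref{eq:m-general} once $C_\eta\ge4(2+\eta)$ and $C'_\eta\ge2(2+\eta)$. For $\phi^\dagger$, the same argument gives a bound that is only polylogarithmic in $n$.

\begin{corollary}[{Localized bound \cite[Corollary~1]{XE}}]\label{cor:local}
Let $\phi=\phi^\dagger$ and $\epsilon,\eta>0$. If
\begin{equation}\label{eq:m-local}
\frac{m}{(2+\eta)\log n}\ge
\max\left\{\frac{560k^2}{\epsilon^2},\,\frac{4kL^2}{\epsilon}\right\},
\end{equation}
where $L:=2(1+\eta)\log(mn)$, then $\mathcal E\le\epsilon$ with probability at least $1-3n^{-\eta}$.
\end{corollary}

Both bounds are proved in Appendix~\ref{app:B}.

\section{Proofs of Design Results}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:gauss}}
Since $\EE Y=\Var Y=1$, Cauchy--Schwarz gives
\begin{equation*}
2\beta_f^2=2\Cov(Y,f(Y))^2\le2\Var f(Y)=\nu_f-\alpha_f^2\le\nu_f .
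\end{equation*}
Thus $Q_f\le1/2$, with equality exactly when $f$ is affine and $\alpha_f=0$, that is, when $f(y)=c(y-1)$. Here $c=\beta_f\ge0$, and $\nu_f>0$ excludes $c=0$.\hfill\IEEEQEDopen

\subsection{Proof of Theorem~\ref{thm:sphere}}
Let $Z_\phi:=\phi(T)W$. By~\eqref{eq:W}, it has mean $\alpha_\phi$ and variance $\nu_\phi$. Put
\begin{equation}\label{eq:h}
h(t):=\frac{t-\mu(t)+\tau\mu(t)}{\kappa\mu(t)^2},
\qquad \tau:=\frac{n}{(n-2)^2}.
\end{equation}
By~\eqref{eq:dictionary}, $h=\frac{n^2}{2}\phi^\star$. It is admissible because $h^2p_n$ is bounded for $n\ge6$. From
\begin{equation*}
\EE[T/\mu]=(n-1)^2\int_0^1t(1-t)^{n-3}\,\mathrm dt=\frac{n-1}{n-2}
\end{equation*}
we get $\alpha_h=\kappa^{-1}\bigl(\frac1{n-2}+\tau\bigr)=\tau$. Hence, for every $\phi$,
\begin{equation}\label{eq:key}
\begin{aligned}
\Cov(Z_\phi,Z_h)&=\EE[\kappa\mu^2h\phi]-\alpha_h\alpha_\phi\\
&=(\beta_\phi+\tau\alpha_\phi)-\tau\alpha_\phi=\beta_\phi .
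\end{aligned}
\end{equation}
Cauchy--Schwarz now gives $\beta_\phi^2\le\nu_\phi\nu_h$, that is, $Q_\phi\le\nu_h$.

For the equality case, note that every $\psi\ne0$ has $\nu_\psi\ge(\kappa-1)\EE[\mu^2\psi^2]>0$, since $\alpha_\psi^2\le\EE[\mu^2\psi^2]$. Equality holds exactly when $\Var(Z_\phi-cZ_h)=\nu_{\phi-ch}$ vanishes for some $c$, and so exactly when $\phi=ch$. Then $\beta_\phi=c\nu_h$ by~\eqref{eq:key}, so the sign convention and $\nu_\phi>0$ amount to $c>0$.\hfill\IEEEQEDopen

\subsection{Proof of Proposition~\ref{prop:surrogate}}
By~\eqref{eq:dictionary}, $(n-1)^2\beta_\phi^2=(\EE[\phi^\dagger\phi])^2\le\EE[(\phi^\dagger)^2]\,\EE[\phi^2]$, with equality exactly when $\phi=c\phi^\dagger$. The sign convention and $\phi\ne0$ give $c>0$.\hfill\IEEEQEDopen

\section{Discussion}\label{sec:discussion}

\subsection{Origin of the Spherical Profile}
The profile~\eqref{eq:phistar} does not have to be known in advance. If $\tau$ is left free in~\eqref{eq:h}, the calculation~\eqref{eq:key} returns $\beta_\phi+(\tau-\alpha_h)\alpha_\phi$. The second term disappears when $\tau$ solves the scalar linear equation
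\begin{equation}
\kappa\tau=\EE[T/\mu]-1+\tau ,
\end{equation}
and this determines $h$. The Gaussian model follows the same pattern with $Y$ in place of $T$, $\mu=1$, and $\kappa=2$. There $\tau=0$ and $h(y)=(y-1)/2$. Identity~\eqref{eq:key} also gives the exact efficiency of any other design:
\begin{equation}
Q_\phi/Q_{\phi^\star}=\Corr(Z_\phi,Z_{\phi^\star})^2 .
\end{equation}

\subsection{Comparison with the Original Proofs}
For Theorem~\ref{thm:gauss} and Proposition~\ref{prop:surrogate}, the proofs in~\cite{XE} are already short and rest on the same Euclidean geometry. The saving is that no polynomial basis or decomposition into modes is needed.

For Theorem~\ref{thm:sphere}, the proof in~\cite{XE} substitutes $g=(1-t)\phi$ and represents the variance by a rank-one perturbation of the identity. It then checks positivity, inverts the operator, applies the generalized Rayleigh principle, and transforms back. Identity~\eqref{eq:key} is the normal equation of that optimization, verified directly in the original variable, so the substitution, the operator, and its inverse all drop out. Its only probabilistic input is~\eqref{eq:W}, which is needed in any case to obtain the formula for the null variance.

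For screening, \cite{XE} applies Bernstein's inequality separately on and off the support. The localized bound is a second argument, which truncates, recenters, applies Bernstein's inequality again, and estimates the resulting bias. Lemma~\ref{lem:pair} replaces both arguments and invokes only Markov's inequality. No bias arises, because the truncated exponential moment is bounded by moments of the untruncated variable. We do not revisit the separate perturbation estimate for unknown signal energy~\cite[Theorem~4]{XE}.

\section{Conclusion}\label{sec:conclusion}
The deflection-optimal preprocessors of Xu and Eldar are equality cases of the Cauchy--Schwarz inequality for a covariance. This observation proves their optimality and uniqueness, and it reduces the search for the spherical profile to one linear equation. The accompanying screening guarantees follow from a lower-tail estimate for the difference of two scores.

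\appendices

\section{Proof of Proposition~\ref{prop:moments}}\label{app:A}
Fix a unit vector $\bfw\perp\bfx$. In an orthonormal basis beginning with $\bfx,\bfw$, the coordinates $\xi_1,\dots,\xi_n$ of $\bfa$ are independent $\mathcal{CN}(0,1)$ variables. Thus $|\bfw^*\bfa|^2=|\xi_2|^2$ is independent of $Y=|\xi_1|^2$, and its first two moments are $1$ and $2$.

Let $R:=\sum_{r\ge2}|\xi_r|^2$ and $B:=|\xi_2|^2/R$. Then
\begin{equation*}
T=\frac{Y}{Y+R},\qquad |\bfw^*\bfu|^2=(1-T)B .
\end{equation*}
The direction of a standard Gaussian vector is independent of its length, so $B$ is independent of $(Y,R)$ and hence of $T$. Since $\EE R=n-1$ and $\EE R^2=n(n-1)$, taking moments in $RB=|\xi_2|^2$ gives
\begin{equation*}
\EE B=\frac1{n-1},\qquad \EE B^2=\frac2{n(n-1)} .
\end{equation*}
The choice $\bfw=\bfe_\ell$ yields~\eqref{eq:W}. As the samples are independent, it also yields $\Var s_\ell=\nu/m$ in both models.

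For an arbitrary $j$, choose $\bfw$ so that $\bfe_j=\bar x_j\bfx+(1-|x_j|^2)^{1/2}\bfw$. Then $a_j=x_j\xi_1+(1-|x_j|^2)^{1/2}\xi_2$. Changing the sign of $\xi_2$ preserves the law of $\bfa$ and the values of $Y$, $T$, and $\|\bfa\|_2$, while it reverses the cross term in $|a_j|^2$. Therefore
\begin{align*}
\EE[|a_j|^2\mid Y]&=1+(Y-1)|x_j|^2,\\
\EE[|u_j|^2\mid T]&=\mu(T)+(T-\mu(T))|x_j|^2 .
\end{align*}
Multiplying by $f(Y)$ or $\phi(T)$ and taking expectations gives $\EE s_j=\beta|x_j|^2$.\hfill\IEEEQEDopen

\section{Proofs of Finite-Sample Results}\label{app:B}

\subsection{A Pairwise Estimate}
For $j\in S$ and $\ell\notin S$, let
\begin{equation}
X_i^{j\ell}:=\phi(t_i)\bigl(|u_{ij}|^2-|u_{i\ell}|^2\bigr),\qquad i=1,\dots,m.
\end{equation}
For a fixed pair, these variables are independent and identically distributed. Their average is $s_j-s_\ell$, so their mean is $\beta_\phi|x_j|^2$ by Proposition~\ref{prop:moments}.

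\begin{lemma}[Pairwise comparison]\label{lem:pair}
Let $\beta_\phi,\epsilon,\eta,b,v>0$ and $\delta:=\epsilon\beta_\phi/k$. Suppose that $\EE[(X_1^{j\ell})^2]\le v$ for all pairs, and let $\mathcal G$ be the event that $X_i^{j\ell}\ge-b$ for all $i,j,\ell$. If
\begin{equation}\label{eq:m-lemma}
\frac{m}{(2+\eta)\log n}\ge\max\left\{\frac{4v}{\delta^2},\,\frac{2b}{\delta}\right\},
\end{equation}
then $\PP(\mathcal E>\epsilon)\le n^{-\eta}+\PP(\mathcal G^c)$.
\end{lemma}

\begin{proof}
If $\mathcal E>\epsilon$, then some $j\in S$ with $|x_j|^2>\epsilon/k$ is missed. Since $|\widehat S_k|\ge|S|$, some $\ell\notin S$ is selected, and so $s_j\le s_\ell$.

Fix any pair with $|x_j|^2>\epsilon/k$ and $\ell\notin S$, and write $X:=X_1^{j\ell}$, so that $\EE X\ge\delta$. With $\lambda:=\min\{\delta/(2v),1/b\}$, we have
\begin{equation*}
e^{-\lambda X}\mathbf 1_{\{X\ge-b\}}\le1-\lambda X+\lambda^2X^2 .
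\end{equation*}
Indeed, $1+z+z^2$ is positive for all $z$ and is at least $e^z$ for $z\le1$. Markov's inequality and independence give
\begin{align*}
\PP(s_j\le s_\ell,\ \mathcal G)
&\le\bigl(\EE[e^{-\lambda X}\mathbf 1_{\{X\ge-b\}}]\bigr)^m\\
&\le(1-\lambda\delta+\lambda^2v)^m\le e^{-m\lambda\delta/2}.
\end{align*}
By~\eqref{eq:m-lemma}, this is at most $n^{-2-\eta}$. Summing over at most $n^2$ pairs proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:finite}}
Since $|X_i^{j\ell}|\le|\phi(t_i)|$, Lemma~\ref{lem:pair} applies with $v=\EE[\phi^2]$, $b=\|\phi\|_\infty$, and $\PP(\mathcal G^c)=0$. For these values, \eqref{eq:m-lemma} is~\eqref{eq:m-general}.\hfill\IEEEQEDopen

\subsection{Proof of Corollary~\ref{cor:local}}
Each of the $m(n+1)$ variables $t_i$ and $|u_{ij}|^2$ has density $p_n$. For this density,
\begin{gather*}
\EE[(nT-1)^2]=\frac{n-1}{n+1},\qquad \EE[(nT)^4]\le24,\\
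\PP(nT>L)=(1-L/n)_+^{n-1}\le e^{-L/2}.
\end{gather*}
The first relation gives $\beta_{\phi^\dagger}=1/(n+1)$, so $\delta\ge\epsilon/(2kn)$. The second, with Cauchy--Schwarz and $(p-q)^4\le p^4+q^4$ for $p,q\ge0$, gives
\begin{equation*}
\EE[(X_1^{j\ell})^2]\le\sqrt{25\cdot48/n^4}\le35/n^2=:v .
\end{equation*}
By the third, all $m(n+1)$ variables are at most $L/n$ outside an event of probability at most $m(n+1)(mn)^{-1-\eta}\le2n^{-\eta}$. When they are, every $|X_i^{j\ell}|$ is at most $b:=L^2/n$, because $L\ge1$. Hence $\PP(\mathcal G^c)\le2n^{-\eta}$. Finally, $4v/\delta^2\le560k^2/\epsilon^2$ and $2b/\delta\le4kL^2/\epsilon$, so~\eqref{eq:m-local} implies~\eqref{eq:m-lemma} and Lemma~\ref{lem:pair} applies.\hfill\IEEEQEDopen

\end{document}
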